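# A Short Regret Analysis for Online Decision Making with Costly Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who pays for context has to find out both which information is worth buying and how to act on it. Atan and van der Schaar (2016) proposed the Sim-OOS algorithm for this problem, and their main theorem bounds its regret with high probability. We give a short, self-contained proof of that theorem, with explicit constants and with the algorithm and its confidence radii unchanged. The proof sums a single inequality over time, and its only probabilistic tool is Hoeffding's inequality for martingales. The same argument covers the sequential algorithm Seq-OOS, provided its transition radius is truncated at 2 instead of 1.

## 1 Introduction

A physician orders tests before choosing a treatment, and a website buys user data before choosing an advertisement. In both cases the context has a price, and its value is learned only from the decisions it leads to. Atan and van der Schaar (2016) model this as a contextual multi-armed bandit (MAB) with costly observations. They view the problem as a two-stage Markov decision process (MDP) and derive Sim-OOS from the UCRL2 algorithm of Jaksch et al. (2010).

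The analysis of UCRL2 is heavier than this problem needs. It also does not quite apply, because it requires the true distribution to lie in an $\ell_1$ ball around the empirical one. Sim-OOS truncates the radius of that ball at 1, whereas two distributions can be at distance 2. After one sample from the uniform distribution on three states, for instance, the distance is always $4/3$.

We work directly with individual time steps and treat the reward and its bonus as one bounded random variable. Our contributions are as follows.

1. We prove the Sim-OOS bound, for all horizons simultaneously, from a one-line inequality and a count of visits.
2. We show that Sim-OOS stays optimistic even when its truncated ball misses the true distribution.
3. We apply the same inequality to Seq-OOS with the radius truncated at 2, where it improves a factor $m$ to $\sqrt m$.

## 2 Related Work

### 2.1 MAB Literature

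The model, both algorithms and the rate in Theorem 1 are due to Atan and van der Schaar (2016); see also the journal version (Atan et al., 2023). The arXiv paper defers its proofs to a supplement that it does not include. We have seen neither that supplement nor the journal proofs, so our comparison below is with the UCRL2 analysis and its later simplifications.

Ghoorchian et al. (2023) extend the model to random costs and non-stationary rewards, and also truncate the radius at 1. Vernade et al. (2020) analyze optimism in a related two-stage bandit. Bounding regret by confidence widths is the classical UCB argument (Auer et al., 2002).

### 2.2 MDP Literature

Jaksch et al. (2010) split the regret into rounds and treat reward noise and rounds with failed confidence sets separately. They also bound the span of a value function, the number of rounds and, by induction, a sum over rounds. We need none of these steps.

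The closest short argument we know is Theorem 4 of Neu and Pike-Burke (2020), which bounds episodic regret by a sum of bonuses and a martingale term. Our outline is the same. Their result is reached through Lagrangian duality and is stated for known rewards, updates after every episode, and confidence sets containing the true transitions. We use no duality, and Sim-OOS meets none of these three conditions.

We borrow three standard devices:

- the union bound over subsets for $\ell_1$ deviations (Weissman et al., 2003);
- the pigeonhole sum of bonuses (see Azar et al., 2017);
- the transfer of mass from the worst states to the best one (Jaksch et al., 2010).

We have not seen the treatment of the truncated radius in Lemma 2 elsewhere.

## 3 Contextual Bandits with Simultaneous Costly Observations

### 3.1 Problem Formulation

There are $A$ actions and $D$ observations. Observation $i$ has finitely many outcomes and a known cost $c_i\in[0,1]$. Let $\mathcal P$ be the family of sets of at most $m$ observations. For $\mathcal I\in\mathcal P$, let $c(\mathcal I)=\sum_{i\in\mathcal I}c_i$, and let $\Psi^+(\mathcal I)$ be the set of *partial states* that assign an outcome to exactly the observations in $\mathcal I$. Put $\Psi_{\rm tot}=\sum_{\mathcal I\in\mathcal P}|\Psi^+(\mathcal I)|$.

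Each time step $t$ proceeds as follows.

1. A vector $\Phi_t$ of $D$ outcomes is drawn from a fixed unknown distribution, independently of the past.
2. The learner selects $\mathcal I_t\in\mathcal P$, pays $c(\mathcal I_t)$, and sees the restriction $\psi_t$ of $\Phi_t$ to $\mathcal I_t$.
3. The learner takes an action $a_t$ and receives $r_t\in[0,1]$, with conditional mean $\bar r(a_t,\Phi_t)$.

Let $p_{\mathcal I}$ be the law of the restriction of $\Phi_t$ to $\mathcal I$. Let $\bar r(a,\psi)$ be the mean of $\bar r(a,\Phi_t)$ given that $\Phi_t$ agrees with $\psi$, or zero if this event is null. Write $r^*(\psi)=\max_a\bar r(a,\psi)$, attained at $a^*(\psi)$. As in the original theorems, the gain parameter multiplying the rewards is $\beta=1$. The oracle gain and the regret are

$$
\rho^*=\max_{\mathcal I\in\mathcal P}\{p_{\mathcal I}\cdot r^*-c(\mathcal I)\},\qquad
\operatorname{Reg}_T=\sum_{t=1}^T\big(\rho^*+c(\mathcal I_t)-r_t\big),
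$$

where the dot product is taken over $\Psi^+(\mathcal I)$. We fix a maximizing set $\mathcal I^*$.

### 3.2 The Sim-OOS Algorithm

Sim-OOS works in rounds. At the first time $\tau$ of a round, it computes from the earlier data:

- the number $N(a,\psi)$ of times that $(a_t,\psi_t)=(a,\psi)$, and the average reward $\hat r(a,\psi)$ at those times;
- the number $N(\mathcal I)$ of times that $\mathcal I\subseteq\mathcal I_t$, and the empirical law $\hat p_{\mathcal I}$ of the outcomes of $\mathcal I$ at those times.

Empty averages are zero. With $L=\log(20\Psi_{\rm tot}A\tau^5/\delta)$, define

$$
b(a,\psi)=\min\left(1,\sqrt{\frac{L}{2\max(1,N(a,\psi))}}\right),\qquad
W(\mathcal I)=\sqrt{\frac{10\Psi_{\rm tot}\log(4\tau/\delta)}{\max(1,N(\mathcal I))}},
$$

and $w(\mathcal I)=\min(1,W(\mathcal I))$. Thus $b$ and $w$ are the original radii $\operatorname{conf}_1$ and $\operatorname{conf}_2$. The optimistic values are

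$$
U(\psi)=\max_a\{\hat r(a,\psi)+b(a,\psi)\}\in[0,2],\qquad
\hat V(\mathcal I)=\max_{\tilde p}\ \tilde p\cdot U-c(\mathcal I).
$$

The last maximum runs over the *feasible* vectors: the probability vectors with $\|\tilde p-\hat p_{\mathcal I}\|_1\le w(\mathcal I)$. The original program does not display the constraint $\tilde p\ge0$, and our proof of Theorem 1 is valid with or without it.

Throughout the round, the algorithm selects a set maximizing $\hat V$ and, on seeing $\psi$, takes an action $h(\psi)$ attaining $U(\psi)$. The round ends once some pair $(a,\psi)$ has been played $\max(1,N(a,\psi))$ times within it.

### 3.3 Regret Bound for Sim-OOS

**Theorem 1.** *Let $0<\delta<1$. With probability at least $1-\delta$, Sim-OOS satisfies, for all $T\ge1$,*

$$
\operatorname{Reg}_T\le\left(12\sqrt A+36\sqrt{|\mathcal P|}\right)\sqrt{\Psi_{\rm tot}\,T\log(4T/\delta)} .
$$

This is Theorem 1 of Atan and van der Schaar (2016) with explicit constants. Complete proofs are in the supplementary material below.

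Let $b_t=b(a_t,\psi_t)$ and $w_t=w(\mathcal I_t)$ be the radii in force at time $t$, and let $\mathbb E_t$ denote expectation given the learner's history before $\psi_t$ is revealed. The proof consists of summing

$$
\rho^*+c(\mathcal I_t)\le\mathbb E_t[r_t+2b_t]+3w_t. \tag{1}
$$

Since $r_t+2b_t\in[0,3]$, one martingale absorbs the randomness of both the states and the rewards.

As an illustration, if $m=D$ and each observation has $X$ outcomes, then $|\mathcal P|=2^D$ and $\Psi_{\rm tot}=(1+X)^D$. The regret is then $\tilde O\big(\sqrt{(A+2^D)(1+X)^DT}\big)$.

## 4 Contextual Bandits with Sequential Costly Observations

### 4.1 Problem Formulation

The learner now buys up to $m$ observations one at a time, where $1\le m\le D$, starting from the empty state $\psi_0$. Making a new observation $i$ at $\psi$ leads to a state with law $p_{\psi,i}$. Let $\Psi_{\max}$ be the largest number of outcomes of an observation. The optimal value satisfies

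$$
F^*(\psi)=\max\Big\{r^*(\psi),\ \max_i\,(p_{\psi,i}\cdot F^*-c_i)\Big\},
$$

with the second option absent after $m$ observations. The regret is $TF^*(\psi_0)$ minus the total reward net of costs.

### 4.2 The Seq-OOS Algorithm

Seq-OOS also keeps a count $N(\psi,i)$ and an empirical law $\hat p_{\psi,i}$ for each pair $(\psi,i)$. In each round it follows the maximizing choices in

$$
\hat F(\psi)=\max\Big\{U(\psi),\ \max_{i,\tilde p}\,(\tilde p\cdot\hat F-c_i)\Big\},
$$

where $\tilde p$ ranges over the probability vectors with

$$
\|\tilde p-\hat p_{\psi,i}\|_1\le w(\psi,i)=\min\left(2,\sqrt{\frac{10\Psi_{\max}\log(4D\Psi_{\rm tot}\tau/\delta)}{\max(1,N(\psi,i))}}\right). \tag{2}
$$

Rounds end by the rule of Section 3.2, applied to pairs of both kinds.

### 4.3 Regret Bound for Seq-OOS

**Theorem 2.** *Let $0<\delta<1$. With probability at least $1-\delta$, Seq-OOS with radius (2) satisfies, for all $T\ge1$,*

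$$
\operatorname{Reg}_T\le\left(12\sqrt A+46\sqrt{mD\Psi_{\max}}\right)\sqrt{\Psi_{\rm tot}\,T\log(4T/\delta)} .
$$

The original sequential theorem has $m$ in place of $\sqrt m$, and it truncates (2) at 1. We make no claim for that truncation. Our argument for Sim-OOS uses the fact that every visit to a partial state is also a sample of the distribution being estimated. This fails when a state can be reached by making observations in different orders.

## 5 Conclusions

The regret bound for Sim-OOS follows from Hoeffding's inequality and a count of visits, without MDP theory. When the truncated confidence ball is too small, the reward bonuses make up the difference. We leave open whether Seq-OOS also tolerates truncation at 1.

## Supplementary Material

### A. Proof of Theorem 1

We use the following form of the inequality of Hoeffding (1963) and Azuma (1967).

**(H)** *Let $Z_k\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$, and let $\alpha_k$ be predictable weights with $\sum_k\alpha_k^2\le v$, where $v>0$ is a constant. For $z>0$, with probability at least $1-e^{-z}$, every partial sum $M_n=\sum_{k\le n}\alpha_k(Z_k-\mathbb E[Z_k\mid\mathcal F_{k-1}])$ is at most $\sqrt{zv/2}$.*

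This is the maximal inequality for $\exp(\theta M_n-\theta^2\sum_{k\le n}\alpha_k^2/8)$ with $\theta=\sqrt{8z/v}$, which is a supermartingale by Hoeffding's lemma.

Our filtration is the learner's history, which reveals $\psi_t$ and then $r_t$. Putting weight $\pm1/n$ on the first $n$ samples of a quantity bounds either one-sided error of their average by $\sqrt{z/(2n)}$.

**Lemma 1 (Estimates).** *With probability at least $1-\delta/8$, in every round and for all $a,\psi,\mathcal I$,*

$$
|\hat r(a,\psi)-\bar r(a,\psi)|\le b(a,\psi),\qquad \|\hat p_{\mathcal I}-p_{\mathcal I}\|_1\le W(\mathcal I).
$$

*Proof.* Each bound is trivial when its count is zero, and so is the first when $b=1$. Apply (H) to the rewards with $z=L$. Since $\|\hat p_{\mathcal I}-p_{\mathcal I}\|_1=2\max_B(\hat p_{\mathcal I}(B)-p_{\mathcal I}(B))$, also apply it with $z=5\Psi_{\rm tot}\log(4\tau/\delta)$ to the indicator of each nonempty $B\subseteq\Psi^+(\mathcal I)$. There are at most $2^{\Psi_{\rm tot}}$ such sets in all. A union bound over starting times $\tau$ and counts $n\le\tau$ gives failure probability at most

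$$
\sum_{\tau\ge1}\tau\left(2A\Psi_{\rm tot}e^{-L}+\Big(2\big(\tfrac{\delta}{4\tau}\big)^5\Big)^{\Psi_{\rm tot}}\right)\le\sum_{\tau\ge1}\frac{\delta}{\tau^4}\Big(\frac1{10}+\frac1{512}\Big)<\frac\delta8.\qquad\square
$$

**Lemma 2 (Optimism).** *On the event of Lemma 1, outside a further event of probability at most $\delta/8$, we have $\hat V(\mathcal I^*)\ge\rho^*$ in every round.*

If $W(\mathcal I^*)\le1$, this is immediate from Lemma 1, because $U\ge r^*$ and $p_{\mathcal I^*}$ is feasible. Section B treats the truncated radius.

*Proof of Theorem 1.* Work on the events of both lemmas, and put $\lambda=\log(4T/\delta)$.

**One time step.** Let $\tilde p$ attain $\hat V(\mathcal I_t)$. Then

$$
\rho^*+c(\mathcal I_t)\ \le\ \tilde p\cdot U\ \le\ p_{\mathcal I_t}\cdot U+3w_t\ \le\ \mathbb E_t[r_t+2b_t]+3w_t ,
$$

which is (1). The first inequality is $\rho^*\le\hat V(\mathcal I^*)\le\hat V(\mathcal I_t)$. The second holds because $|U-1|\le1$, while $\tilde p-p_{\mathcal I_t}$ has total mass zero and $\ell_1$ norm at most $w_t+\min(2,W(\mathcal I_t))\le3w_t$. The third follows from $U(\psi)\le\bar r(h(\psi),\psi)+2b(h(\psi),\psi)$.

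**Summing over time.** Apply (H) to $(r_t+2b_t)/3$, with weights $-3$ for $t\le T$ and $z=2\lambda$. Except with probability $\sum_T(\delta/(4T))^2<\delta/8$, inequality (1) gives, for all $T$,

$$
\operatorname{Reg}_T\le2\sum_{t\le T}b_t+3\sum_{t\le T}w_t+3\sqrt{T\lambda}. \tag{3}
$$

**Counting visits.** By the rule for ending rounds, just before any time step each pair $(a,\psi)$ has been played at most $2N(a,\psi)$ times in total. Summing over $a$ and $\psi\in\Psi^+(\mathcal I)$ shows that $\mathcal I$ has been selected at most $2N(\mathcal I)$ times. Hence, at the $j$-th visit to a pair or a set, its count $N$ satisfies $j\le2N+1\le3\max(1,N)$. For at most $M$ visits spread over $K$ objects, the bound $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and Cauchy–Schwarz give

$$
\sum_{\text{visits}}\frac1{\sqrt{\max(1,N)}}\le\sqrt{12KM}. \tag{4}
$$

Taking $M=T$ and $K=|\mathcal P|$ or $K=A\Psi_{\rm tot}$, we obtain

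$$
\sum_{t\le T}w_t\le11\sqrt{|\mathcal P|\Psi_{\rm tot}T\lambda},\qquad
\sum_{t\le T}b_t\le6\sqrt{A\Psi_{\rm tot}T\lambda}. \tag{5}
$$

The second bound uses $L\le6\lambda$ when $T\ge A\Psi_{\rm tot}$, and follows from $b_t\le1$ otherwise. Substituting (5) into (3) proves the theorem. $\square$

### B. Proof of Lemma 2 for the Truncated Radius

Suppose $w(\mathcal I^*)=1$, and write $p,\hat p,n$ for $p_{\mathcal I^*},\hat p_{\mathcal I^*},N(\mathcal I^*)$. We know that $U\ge r^*$, and we need a feasible $\tilde p$ with $\tilde p\cdot U\ge p\cdot r^*$.

If $n=0$, then $p$ itself is feasible. The same holds if $A=1$, since we may then take $\mathcal I^*=\emptyset$, which has a single state. So assume $n\ge1$ and $A\ge2$, and put $s=\sqrt{L/(2n)}$.

Fix an ordering of $\Psi^+(\mathcal I^*)$ by nondecreasing $r^*$, and let $B_\psi$ consist of the states up to and including $\psi$. Form $\tilde p$ by removing mass $1/2$ from $\hat p$, lowest states first, and placing it on the last state. Then $\tilde p$ is feasible, and $\tilde p(B_\psi)=(\hat p(B_\psi)-\frac12)_+$ for every $\psi$ but the last.

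Let $j=N(a^*(\psi),\psi)$, so that $j\le n$. Two applications of (H) with $z=L$ give

$$
\hat p(B_\psi)-p(B_\psi)\le s, \tag{6}
$$

$$
\hat p(B_\psi)-p(B_\psi)+r^*(\psi)-\hat r(a^*(\psi),\psi)\le\sqrt{L/j}\qquad\text{if }j\ge1. \tag{7}
$$

For (7), put weight $1/n$ on the first $n$ samples of the indicator of $B_\psi$ and weight $-1/j$ on the first $j$ rewards of $(a^*(\psi),\psi)$. The squared weights sum to at most $2/j$. Over all $\tau,\psi,n,j$, the failure probability is at most $\sum_\tau2\Psi_{\rm tot}\tau^2e^{-L}<\delta/8$.

**Case $s\le1/2$.** By (6), $\tilde p(B_\psi)\le p(B_\psi)$ for all $\psi$. Thus $\tilde p$ stochastically dominates $p$, and $\tilde p\cdot U\ge\tilde p\cdot r^*\ge p\cdot r^*$.

**Case $s>1/2$.** Consider any state $\psi$ with $u=U(\psi)<1$. All its bonuses are below 1, so its counts are positive (as $L>2$) and its bonuses are untruncated. Its least played action has count at most $n\hat p(\psi)/2$, so $u^2\ge L/(n\hat p(\psi))$. That is,

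$$
\hat p(\psi)\ge2s^2/u^2>1/2. \tag{8}
$$

Hence there is at most one such state. If there is none, or if it is the last state, then $U\ge\max r^*$ everywhere and we are done. Otherwise put

$$
x=\tilde p(B_\psi)=\hat p(B_\psi)-\tfrac12,\qquad y=1-u,\qquad q=p(B_\psi),\qquad \ell=1-r^*(\psi).
$$

Then $\tilde p\cdot U\ge1-xy$ and $p\cdot r^*\le1-q\ell$, so it suffices to show $xy\le q\ell$. We have three inequalities:

- $\ell\ge y$, because $U\ge r^*$.
- $q\ge y$, because (6) and (8) give $q\ge s(2s/u^2-1)\ge\frac12(u^{-2}-1)\ge1-u$.
- $x+y\le q+\ell$. Indeed, $u\ge\hat r(a^*(\psi),\psi)+b$ with $b=\sqrt{L/(2j)}<1$, so (7) gives $x+y-q-\ell\le\sqrt2\,b-b-\frac12<0$.

Therefore $xy\le(q+\ell-y)y=q\ell-(q-y)(\ell-y)\le q\ell$. $\square$

### C. Proof of Theorem 2

Let the filtration reveal one outcome or reward at a time. Whenever the learner is at $\psi$, the conditional law of $\Phi_t$ is its law given agreement with $\psi$. The proof of Lemma 1 therefore applies, with at most $D\Psi_{\rm tot}2^{\Psi_{\max}}$ indicators and $z=5\Psi_{\max}\log(4D\Psi_{\rm tot}\tau/\delta)$. With probability at least $1-\delta/8$, in every round $|\hat r-\bar r|\le b$ and every $p_{\psi,i}$ satisfies (2). Backward induction then gives $0\le F^*\le\hat F\le2$.

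If the policy observes $i$ at $\psi$, then $\hat F(\psi)\le p_{\psi,i}\cdot\hat F+2w(\psi,i)-c_i$. If it stops and takes action $a$, then $\hat F(\psi)\le\bar r(a,\psi)+2b(a,\psi)$. Let $C_t$ and $w_t$ be the sums of the costs and of the radii (2) met at time $t$. Chaining these inequalities gives the analogue of (1):

$$
F^*(\psi_0)\le\mathbb E_t[r_t-C_t+2b_t+2w_t].
$$

The variable in brackets lies in $[-m,3+4m]$, an interval of length at most $8m$. As in (3), outside a further event of probability $\delta/8$, for all $T$,

$$
\operatorname{Reg}_T\le2\sum_{t\le T}b_t+2\sum_{t\le T}w_t+8m\sqrt{T\lambda}.
$$

The bound on $\sum b_t$ in (5) is unchanged. If $T\ge\Psi_{\rm tot}$, the logarithm in (2) is at most $3\lambda$, because $D\le\Psi_{\rm tot}$. Then (4) with $K=D\Psi_{\rm tot}$ and $M=mT$ gives

$$
\sum_{t\le T}w_t\le19\sqrt{mD\Psi_{\max}\Psi_{\rm tot}T\lambda}.
$$

If $T<\Psi_{\rm tot}$, the same bound follows from $w_t\le2m\le2\sqrt{mD}$. Substituting, and using $m\le\sqrt{mD}$ once more, proves the theorem. $\square$
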